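# Minimum Bearing Travel for a Prescribed Condition Number in 2D and 3D Bearing-only Target Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian process tracker of Fu et al. (2024), the bearings enter the error bound through the condition number of a cumulative bearing matrix, and the vehicle circles the target to make this number equal to one. This paper determines the least total turning of the line of sight that yields a prescribed condition number $\kappa$ in 2D and 3D. The number of samples, their weights and the turning rate are unrestricted.

First, for a single window in 3D whose bearings have second-moment eigenvalues $s_1\ge s_2\ge s_3$, the minimum is shown to be $2\arccos\sqrt{s_1}+2\arcsin\sqrt{s_3}$. Second, for periodic schedules in 3D, the minimum per period is $3\arccos\frac{2\kappa-2}{\kappa+2}$ if $\kappa\le2$ and $4\arcsin\kappa^{-1/2}$ if $\kappa\ge2$. Each minimum is attained with at most three lines of sight. In particular, keeping the condition number equal to one on every sliding window costs at least $270^\circ$ per window in 3D. This is attained when the window length is divisible by three. One lap of the circular orbit costs $293.9^\circ$.

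## 1. Introduction

A bearing gives no information along the line of sight, so an autonomous underwater vehicle (AUV) with a passive sensor must view its target from several directions. Fu et al. (2024) quantify this for a target modeled by a Gaussian process (GP). Their error bound increases with the condition number of $\sum_k(I-\lambda_k\lambda_k^\top)$, where the $\lambda_k$ are the bearings in a sliding window. They minimize this number with a circular bearing orbit and then plan a feasible vehicle trajectory. Many other bearing sequences have the same condition number and require different amounts of motion. We ask how much of that motion is unavoidable.

When motion is free, the optimal geometries are known. Zhao et al. (2013) characterize optimal sensor placements through the tight frames of Benedetto and Fickus (2003). Their characterization does not involve the order of the viewpoints or the distances between them. Guidance laws such as those of He et al. (2019) and Li et al. (2023) generate informative trajectories, but address a different question from the least motion over all trajectories.

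The closest lower bounds concern spherical design curves, introduced by Ehler and Gröchenig (2023). For weighted curves, Lindblad (2025) obtains the optimal order of length as the degree grows, and Ehler and Gröchenig (2026) give explicit lower bounds. King and Mixon (2026) obtain exact minima in degree one, and in degree two on odd-dimensional spheres, when the measure is arclength. Our problem constrains only the quadratic moments and leaves the measure free. To our knowledge, its exact 3D minima have not been published. The contributions are as follows.

1) For a single window in 3D, we find the least travel for every spectrum of the weighted cumulative bearing matrix. This also bounds the regularized pseudo-linear GP covariance from below, for any kernel shared by independent axes.

2) For periodic schedules in 2D and 3D, we find the least travel per period for every condition number. In 3D, an optimal schedule alternates between two lines when $\kappa\ge2$ and visits three equiangular lines when $\kappa<2$.

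3) We show how far the circular design can be improved while every sliding window keeps condition number one. In 3D, the largest possible saving over one continuous lap per window is $8.1\%$. For the simulation settings of Fu et al., the travel can be divided by $4$ in 2D and by about $3.13$ in 3D, and by no more.

Section 2 states the problem. Sections 3 and 4 treat single windows and periodic schedules. Section 5 compares the results with the circular design, and Section 6 concludes. The two theorems are proved in the appendices.

*Notations:* For unit vectors, $\angle(a,b)=\arccos|a^\top b|$ is the angle between the lines they span. It is a metric on lines. The Euclidean or spectral norm is $\|\cdot\|$, the spectral condition number is $\operatorname{cond}(\cdot)$, and $S\succ0$ means that $S$ is positive definite.

## 2. Problem Statement

### 2.1 Bearing Schedules

Let $d\in\{2,3\}$. A *schedule* is a finite sequence of unit vectors $\lambda_1,\dots,\lambda_N\in\mathbb R^d$ with positive weights $w_k$ that sum to one. Define

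$$S=\sum_{k=1}^N w_k\lambda_k\lambda_k^\top,\qquad P=I-S.$$

With equal weights, $NP$ is the cumulative bearing matrix of Fu et al. With weights inversely proportional to squared range and noise variance, $P$ is the normalized Fisher information matrix of Zhao et al. (2013).

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$. They sum to one, and

$$\operatorname{cond}(P)=\frac{1-s_d}{1-s_1}.$$

### 2.2 Bearing Travel

The *open travel* and *cyclic travel* of a schedule are

$$L_o=\sum_{k=1}^{N-1}\angle(\lambda_k,\lambda_{k+1}),\qquad L_c=L_o+\angle(\lambda_N,\lambda_1).$$

If the relative position $q(t)$ satisfies $\|q\|\ge r_0$, then the bearing $q/\|q\|$ turns at rate at most $\|\dot q\|/r_0$. The AUV therefore moves at least $r_0L_o$ relative to the target during a window, or $r_0L_c$ during a period, whatever its dynamics.

### 2.3 Objectives

For $\kappa\ge1$, we determine the following two quantities.

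1) (Single window) The minimum $\Lambda_o(\kappa)$ of $L_o$ over all schedules with $\operatorname{cond}(P)\le\kappa$.

2) (Periodic operation) The corresponding minimum $\Lambda_c(\kappa)$ of $L_c$.

The error bound of Fu et al. motivates these problems, but no proof below relies on it.

## 3. Minimum Travel for a Single Window

### 3.1 The Cost of a Spectrum

**Theorem 1.** *Let $d=3$, and let $s_1\ge s_2\ge s_3\ge0$ sum to one. Over all schedules for which $S$ has these eigenvalues,*

$$\min L_o=2\arccos\sqrt{s_1}+2\arcsin\sqrt{s_3}.\tag{1}$$

*The minimum is attained with at most three bearings. The case $d=2$ is obtained by setting $s_3=0$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Theorem 1 describes all matrices $P$ that a travel budget permits. Hence three weighted viewpoints suffice to optimize any criterion depending only on $P$, including its determinant and the trace of its inverse.

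**Corollary 1.** *For $d=2$, $\Lambda_o(\kappa)=2\arctan\kappa^{-1/2}$. For $d=3$,*

$$\Lambda_o(\kappa)=\begin{cases}2\arcsin\sqrt{\dfrac{2}{2+\kappa}}+2\arcsin\sqrt{\dfrac{2-\kappa}{2+\kappa}},&1\le\kappa\le2,\\[2mm]2\arcsin\kappa^{-1/2},&\kappa\ge2.\end{cases}$$

*Proof.* The planar formula is immediate. In 3D, let the extreme eigenvalues of $P$ be $p$ and $\kappa p$. Then (1) equals $2\arcsin\sqrt p+2\arccos\sqrt{\kappa p}$, which is nonincreasing in $p$.

Since $\operatorname{tr}P=2$ and $\|P\|\le1$, the largest admissible $p$ is $\min\{2/(2+\kappa),1/\kappa\}$. Substitution gives the formula. It decreases with $\kappa$, so a smaller condition number cannot be cheaper. ∎

### 3.2 A Lower Bound on the GP Covariance

Let the coordinates of the target $X(t)$ be independent GPs with a common kernel $K$. As in the analysis of Fu et al., regard the bearings as a fixed design. Let $\Sigma(t)$ be the pseudo-linear posterior covariance with nugget $\eta^2>0$. It is the covariance of $X(t)$ given the projections of $X(t_k)$ onto $\lambda_k^\perp$, each observed with independent Gaussian noise of covariance $\eta^2I$.

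**Corollary 2.** *Let $d=3$, $K(t,t)>0$ and $L_o\le L\le\pi$. Let $p_L\in[0,2/3]$ solve*

$$2\arcsin\sqrt{p_L}+2\arcsin\sqrt{\max\{0,2p_L-1\}}=L.$$

*Then*

$$\|\Sigma(t)\|\ge\frac{K(t,t)}{1+\Gamma p_L},\qquad\Gamma=\frac{\sum_kK(t,t_k)^2}{\eta^2K(t,t)}.$$

*Proof.* The case $\Gamma=0$ is trivial. Otherwise, also reveal the residuals $X(t_k)-K(t,t_k)X(t)/K(t,t)$, which are independent of $X(t)$. This reduces the covariance to $K(t,t)(I+\Gamma P)^{-1}$, where $P$ has weights proportional to $K(t,t_k)^2$. Deleting samples of weight zero does not increase the travel.

The smallest eigenvalue of $P$ is $p=1-s_1$, and $s_3\ge1-2s_1=2p-1$. Theorem 1 therefore gives $p\le p_L$. ∎

## 4. Minimum Travel for Periodic Schedules

### 4.1 The Cost of a Condition Number

**Theorem 2.** *For $d=2$, $\Lambda_c(\kappa)=4\arctan\kappa^{-1/2}$. For $d=3$,*

$$\Lambda_c(\kappa)=\begin{cases}3\arccos\dfrac{2\kappa-2}{\kappa+2},&1\le\kappa\le2,\\[2mm]4\arcsin\kappa^{-1/2},&\kappa\ge2.\end{cases}\tag{2}$$

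*Each minimum is attained by two or three equally weighted bearings.*

*Proof.* See Appendix B. ∎

In 3D with $\kappa\ge2$, the optimum is attained by two bearings at angle $2\arcsin\kappa^{-1/2}$. For $\kappa\le2$, it is attained by the zigzag

$$\lambda_k=(-1)^k\Big(\sqrt{1-\sigma}\cos\tfrac{2\pi k}3,\ \sqrt{1-\sigma}\sin\tfrac{2\pi k}3,\ \sqrt\sigma\Big)^{\!\top},\qquad\sigma=\frac{2-\kappa}{2+\kappa}.\tag{3}$$

Its lines of sight have period three. They are orthogonal when $\kappa=1$.

### 4.2 Sliding Windows

At condition number one, periodicity is forced.

**Corollary 3.** *Let $d\in\{2,3\}$, and let $\lambda_1,\lambda_2,\dots$ be any bearing sequence. Suppose that every window of $N$ consecutive, equally weighted bearings has $\operatorname{cond}(P)=1$. Then, for every $k$,*

$$\sum_{j=k}^{k+N-1}\angle(\lambda_j,\lambda_{j+1})\ge\frac{d\pi}2.$$

*Equality is attainable whenever $d$ divides $N$.*

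*Proof.* Every window has $S=I/d$. Subtracting consecutive windows gives $\lambda_{k+N}=\pm\lambda_k$, so the sum is a cyclic travel and Theorem 2 applies. For equality, visit the coordinate axes cyclically and hold each for $N/d$ samples. ∎

**Remark 2.** Free weights are essential here. Consider a closed spherical curve of length $L$ whose normalized arclength measure has $S=I/3$. After a rotation, two of its coordinates have mean zero, and Wirtinger's inequality gives $L\ge2\pi\sqrt{2/3}$. The circle of Fu et al. is thus optimal among closed spherical orbits of constant speed. Theorem 2 gives the exact gain from removing that restriction.

## 5. Comparison with the Circular Design

The following values are evaluations of exact formulas. With $m\ge4$ samples per lap, the design of Fu et al. turns at each step by $2\pi/m$ in 2D and by $\arccos\frac{1+2\cos(2\pi/m)}3$ in 3D.

**Table 1.** Travel per window, with condition number one on every window.

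| Schedule | 2D, $N=20$ | 3D, $N=12$ |
|---|---|---|
| Settings of Fu et al. ($m=10$ in 2D, $m=4$ in 3D) | $720^\circ$ | $846.3^\circ$ |
| One lap per window ($m=N$) | $360^\circ$ | $292.8^\circ$ |
| Minimum over all sequences | $180^\circ$ | $270^\circ$ |

In 3D, the smallest uniformly weighted circle with condition number $\kappa$ has circumference $2\pi\sqrt{2/(2\kappa+1)}$.

**Table 2.** Travel against condition number in 3D.

| $\kappa$ | One lap of that circle | $\Lambda_c(\kappa)$ | $\Lambda_o(\kappa)$ |
|---|---|---|---|
| $1$ | $293.9^\circ$ | $270^\circ$ | $180^\circ$ |
| $1.5$ | $254.6^\circ$ | $220.2^\circ$ | $142.6^\circ$ |
| $2$ | $227.7^\circ$ | $180^\circ$ | $90^\circ$ |
| $4$ | $169.7^\circ$ | $120^\circ$ | $60^\circ$ |

**Remark 3.** The lower bounds hold for every vehicle. The attaining schedules take no samples in transit, so a thrust-limited vehicle with a fixed sampling period may be unable to follow them. Moreover, the condition number ignores the age of the samples. Two schedules with the same condition number need not have the same actual error on a fast target.

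## 6. Conclusions and Future Work

This paper has determined the least bearing travel for every spectrum over a single window, and for every condition number over a period, in 2D and 3D. These minima give the exact limit on shortening the circular design without degrading its condition number.

Three questions remain open here. The first is the optimum under a bound on the turning rate. The second is the least average travel of aperiodic sequences whose sliding windows all have condition number at most $\kappa>1$. The third is whether Corollary 3 holds for $d\ge4$.

## Appendix A. Proof of Theorem 1

We regard the weights as masses on a string. Comparing coordinates with low eigenfunctions is a classical device, also used by King and Mixon (2026). The interpolation step below is modeled on Krein's (1952) extremal problem for strings with a given spectrum.

### A.1 The string of a schedule

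Work in $\mathbb R^3$. For the lower bounds in both theorems we may assume $S\succ0$, and hence $N\ge3$. Indeed, inserting two suitable bearings of small weight near $\lambda_1$ changes $S$ and the travel arbitrarily little, and the claimed bounds are continuous.

Merge consecutive bearings that span the same line, adding their weights. Choose signs so that $\lambda_k^\top\lambda_{k+1}=\cos\theta_k$ with $0<\theta_k\le\pi/2$. For a cyclic schedule, this includes a last edge ending at $\lambda_{N+1}=\epsilon\lambda_1$, where $\epsilon=\pm1$. Write $L=\sum\theta_k$.

For a real sequence $u$, put

$$E_k(u)=\frac{(u_k^2+u_{k+1}^2)\cos\theta_k-2u_ku_{k+1}}{\sin\theta_k}.$$

Place nodes on $[0,L]$ at spacings $\theta_k$, and interpolate $u$ between them by solutions of $u''+u=0$. Then

$$\sum_kE_k(u)=\int_0^L(u'^2-u^2).\tag{A.1}$$

We use two families of quadratic forms on $\mathbb R^N$:

$$\mathcal E^o_\mu(u)=\sum_{k<N}E_k(u)+\mu(u_1^2-u_N^2),\qquad\mathcal E^c_\epsilon(u)=\sum_{k\le N}E_k(u)\quad(u_{N+1}=\epsilon u_1).$$

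Let $\nu_1\le\dots\le\nu_N$ be the eigenvalues of the form in use, relative to the inner product $\sum w_ku_kv_k$.

**Lemma 1.** *For $\mathcal E^o_\mu$ with any real $\mu$, and for $\mathcal E^c_\epsilon$ with the sign $\epsilon$ of the schedule,*

$$s_1\nu_1+s_2\nu_2+s_3\nu_3\le0.\tag{A.2}$$

*Proof.* Take the three coordinate sequences of the bearings in an eigenbasis of $S$. They are orthogonal, with squared norms $s_i$. Their energies sum to zero, because $\|\lambda_k\|=1$ and $\lambda_k^\top\lambda_{k+1}=\cos\theta_k$. Their Rayleigh quotients $\rho_i$ therefore satisfy $\sum s_i\rho_i=0$.

Fan's (1949) principle states that the total energy of $j$ orthonormal vectors is at least $\nu_1+\dots+\nu_j$. Summation by parts gives $\sum s_i\nu_i\le\sum s_i\rho_i$. ∎

The one-sided derivatives of the interpolant are

$$p_k^+=\frac{u_{k+1}-u_k\cos\theta_k}{\sin\theta_k},\qquad p_{k+1}^-=\frac{u_{k+1}\cos\theta_k-u_k}{\sin\theta_k}.\tag{A.3}$$

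The eigenvalue equation is

$$p_k^--p_k^+=\nu w_ku_k,\tag{A.4}$$

where $p_1^-=\mu u_1$ and $p_N^+=\mu u_N$ in the open case. Thus $(u,p)^\top$ crosses edge $k$ and node $k$ by the matrices

$$R_k=\begin{pmatrix}\cos\theta_k&\sin\theta_k\\-\sin\theta_k&\cos\theta_k\end{pmatrix},\qquad G_k=\begin{pmatrix}1&0\\-\nu w_k&1\end{pmatrix}.$$

Both have determinant one.

### A.2 The lower bound

Put $\vartheta=\arccos\sqrt{s_1}+\arcsin\sqrt{s_3}$. Then $\vartheta\le\pi/2$ and

$$\sin\vartheta=\alpha+\beta,\qquad\alpha=\sqrt{s_1s_3},\quad\beta=\sqrt{(1-s_1)(1-s_3)}.$$

We must show $L\ge2\vartheta$, so assume $L<\pi$.

The form $\mathcal E^o_\mu$ is tridiagonal with negative off-diagonal entries. By the discrete Sturm theorem (Gantmacher and Krein, 2002), its eigenvalues are simple, and its $j$th eigenvector has nonzero end entries whose ratio $r_j=u_N/u_1$ has sign $(-1)^{j-1}$.

Since $\nu_1(\mu)\to-\infty$ as $\mu\to\pm\infty$, we can choose $\mu$ to maximize $\nu_1$. For the normalized first eigenvector, $0=d\nu_1/d\mu=u_1^2-u_N^2$. Hence $r_1=1$.

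Lemma 1 gives $\nu_1<0$. On the hyperplane $u_N=-u_1$, the boundary term vanishes and $\int u'^2\ge(\pi/L)^2\int u^2$. The form is therefore positive definite on this hyperplane, so $\nu_2>0$.

Define

$$M(\nu)=G_NR_{N-1}G_{N-1}\cdots R_1G_1,\qquad\Delta(\nu)=\tfrac12\operatorname{tr}M(\nu).$$

Then $\Delta(0)=\cos L$. The coefficient of $\nu^N$ in $M$ is strictly lower triangular, so $\deg\Delta\le N-1$. Also, $(1,\mu)^\top$ is an eigenvector of $M(\nu_j)$ with eigenvalue $r_j$. Thus $\Delta(\nu_j)=(r_j+1/r_j)/2$, which gives

$$\Delta(\nu_1)=1,\qquad(-1)^{j-1}\Delta(\nu_j)\ge1.$$

Lagrange interpolation at the eigenvalues yields

$$1-\cos L=\sum_{j=2}^N\ell_j\big(1-\Delta(\nu_j)\big),\qquad\ell_j=\prod_{i\ne j}\frac{\nu_i}{\nu_i-\nu_j}.$$

For $j\ge2$, the sign of $\ell_j$ is $(-1)^j$, so every term is nonnegative. Keep only $j=2$, and discard the factors of $\ell_2$ with $i\ge4$, each of which exceeds one. With $g=\nu_2-\nu_1$ and $h=\nu_3-\nu_2$, we obtain

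$$\sin^2\frac L2\ge\frac{(-\nu_1)\nu_3}{gh}.$$

By (A.2),

$$-\nu_1\ge(1-s_1)g+s_3h,\qquad\nu_3\ge(1-s_3)h+s_1g.$$

The Cauchy–Schwarz inequality now gives $(-\nu_1)\nu_3\ge(\alpha+\beta)^2gh$. Hence $\sin(L/2)\ge\sin\vartheta$, and $L\ge2\vartheta$.

### A.3 Attainment

If $s_3=0$, use two equally weighted bearings at angle $2\arccos\sqrt{s_1}$.

Otherwise, let $S=\operatorname{diag}(s_1,s_2,s_3)$ and $w=\alpha/(\alpha+\beta)$. The ratio $w/(1-w)$ is the geometric mean of $s_1/(1-s_1)$ and $s_3/(1-s_3)$, so $s_3\le w\le s_1$. Choose an orthonormal basis $o,o'$ of $\operatorname{span}(e_1,e_3)$ with $o^\top So=w$, and set

$$v_1=S^{1/2}\frac{o'+e_2}{\sqrt2},\qquad v_2=S^{1/2}o,\qquad v_3=S^{1/2}\frac{o'-e_2}{\sqrt2}.$$

Then $\sum v_kv_k^\top=S$. Use the bearings $v_k/\|v_k\|$ with weights $\|v_k\|^2$, which equal $\frac{1-w}2,\ w,\ \frac{1-w}2$.

Since $(o^\top So')^2=(s_1-w)(w-s_3)$, both edge angles $\theta$ satisfy

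$$\sin^2\theta=1-\frac{(s_1-w)(w-s_3)}{w(1-w)}=\frac{\alpha^2}w+\frac{\beta^2}{1-w}=(\alpha+\beta)^2.$$

Thus $L_o=2\vartheta$. ∎

## Appendix B. Proof of Theorem 2

Two equally weighted bearings at angle $2\arcsin\kappa^{-1/2}$ have spectrum $(1-1/\kappa,1/\kappa,0)$. The schedule (3) has spectrum $(\frac{1-\sigma}2,\frac{1-\sigma}2,\sigma)$, and its consecutive inner products equal

$$c=\frac{1-3\sigma}2=\frac{2\kappa-2}{\kappa+2}.$$

These schedules attain (2). A planar schedule with condition number $\kappa$ has condition number $\kappa+1$ when viewed in $\mathbb R^3$, so the 2D formula follows from the 3D one. It remains to prove the lower bound in (2).

### B.1 The discriminant

For a cyclic schedule, set

$$M(\nu)=R_NG_N\cdots R_1G_1,\qquad\Delta=\tfrac12\operatorname{tr}M,\qquad\Delta(0)=\cos L.$$

We use the following standard facts on periodic Jacobi matrices (Teschl, 2000, Chapter 7). The polynomial $\Delta$ has degree $N$. The zeros of $\Delta\mp1$, with multiplicity, are the eigenvalues of $\mathcal E^c_{\pm1}$. Together they can be ordered as

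$$b_0<b_1\le b_1'<b_2\le b_2'<\dots<b_N,\qquad\Delta(b_j)=\Delta(b_j')=(-1)^j.$$

On each band $[b_0,b_1],[b_1',b_2],\dots$, the function $\Delta$ is strictly monotone. Outside the bands, $|\Delta|>1$.

Every $H^1$ function with $u(L)=\pm u(0)$ is the sum of its interpolant and a function vanishing at the nodes. The two parts are orthogonal for the integral in (A.1). That integral is positive definite on functions of the second kind, since $\theta_k<\pi$. Hence $\mathcal E^c_{\pm1}$ has as many negative eigenvalues as $-d^2/dx^2-1$ with the same boundary condition. For $0<L<2\pi$, this count and $\Delta(0)=\cos L$ give

$$b_0<0<b_2,\qquad b_1\ge0\ \text{ if }L\le\pi,\qquad b_1'<0\ \text{ if }L>\pi.\tag{B.1}$$

If $\epsilon=-1$, the polygon joins antipodal points and is not planar, so $L>\pi$. Thus $\cos L\ne\epsilon$ whenever $L<2\pi$, and

$$1-\epsilon\Delta(\nu)=(1-\epsilon\cos L)\prod_{j=1}^N\Big(1-\frac\nu{\nu_j}\Big).\tag{B.2}$$

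### B.2 A shortest cycle has no first gap

Fix $1\le\kappa<2$. The constraint $1-s_3\le\kappa(1-s_1)$ and the inequality $s_1\ge(1-s_3)/2$ imply

$$s_3\ge\sigma>0.\tag{B.3}$$

Among schedules satisfying this constraint with at most a given number of bearings, a shortest cycle exists, provided the class is nonempty. To see this, allow zero weights and use compactness. Then delete zero weights and merge coincident neighbors, which does not increase the travel.

**Lemma 2.** *If such a shortest cycle has $L<2\pi$, then $b_1=b_1'$.*

The minimizer turns out to be a billiard trajectory in a quadratic cone. The invariant in Step 2 is of the kind known for integrable billiards (Veselov, 1990; Moser and Veselov, 1991). We verify it directly.

*Proof. Step 1: first-order conditions.* Put $v_k=\sqrt{w_k}\lambda_k$ and $v_{N+1}=\epsilon v_1$. Near the minimizer, the sum of the ordinary angles between consecutive $v_k$ is smooth. It bounds $L_c$ from above and equals it at the minimizer. It therefore has a local minimum subject to $\sum v_kv_k^\top=S$. This constraint is regular because the $v_k$ span $\mathbb R^3$. Hence there is a symmetric multiplier $A$ such that the gradient with respect to $v_k$ is $Av_k$.

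Let $\tau_k^\pm$ be the unit tangents obtained by applying (A.3) to the bearings, with $\tau_1^-=\epsilon\tau_{N+1}^-$. The gradient is $(\tau_k^--\tau_k^+)/\|v_k\|$, so

$$\tau_k^--\tau_k^+=w_kA\lambda_k.\tag{B.4}$$

Taking inner products with $\lambda_k$ and with $\tau_k^-+\tau_k^+$ gives

$$\lambda_k^\top A\lambda_k=0,\qquad(\tau_k^-+\tau_k^+)^\top A\lambda_k=0.\tag{B.5}$$

Choose coordinates in which $A=\operatorname{diag}(a_1,a_2,a_3)$, with $a_1\le a_2\le a_3$. By (B.4), the $i$th coordinate sequence is a nonzero solution of (A.4) with $\nu=a_i$. Thus $\Delta(a_i)=\epsilon$, and in particular $a_i\ne0$.

Let $S'$ be obtained from $S$ by exchanging the first two coordinates. The constraint on the condition number is convex, so $S_t=(1-t)S+tS'$ is admissible for $0\le t\le1$. It is realized by the vectors $S_t^{1/2}S^{-1/2}v_k$. The derivative of the angle sum at $t=0$ is $\frac12\operatorname{tr}A(S'-S)$, and it must be nonnegative. Therefore

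$$a_1<a_2\quad\Longrightarrow\quad S_{11}\ge S_{22}.\tag{B.6}$$

*Step 2: an invariant form.* For $\nu\notin\{a_1,a_2,a_3\}$, define

$$C=A(A-\nu I)^{-1},\qquad Q_k^\pm=[\lambda_k,\tau_k^\pm]^\top C\,[\lambda_k,\tau_k^\pm].$$

Along an edge, $Q_{k+1}^-=R_kQ_k^+R_k^\top$. At a node, put $\tilde\tau=\tau_k^--\nu w_k\lambda_k$. By (B.4),

$$C(\tau_k^+-\tilde\tau)=-w_kA\lambda_k.$$

By (B.5), this vector is orthogonal to both $\lambda_k$ and $\tau_k^++\tilde\tau$. Replacing $\tau_k^+$ by $\tilde\tau$ therefore leaves $Q_k^+$ unchanged. In other words, $Q_k^+=G_kQ_k^-G_k^\top$.

Going around the cycle, $Q=Q_1^-$ satisfies $MQM^\top=Q$. With $n=\lambda_1\times\tau_1^-$, the Cauchy–Binet formula gives

$$\det Q=\det(C)\,n^\top C^{-1}n=\frac{1-\nu\,n^\top A^{-1}n}{\prod_{i=1}^3(1-\nu/a_i)}.\tag{B.7}$$

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Since $M^\top JM=J$, the matrix $M$ commutes with the traceless matrix $QJ$. Whenever $Q\ne0$, it follows that $M=\Delta I+D\,QJ$ for a real number $D=D(\nu)$. Taking determinants,

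$$1-\Delta^2=D^2\det Q.\tag{B.8}$$

Let $M_k$ be the cyclic shift of the product $M$ that starts just before node $k$. Conjugation gives $M_k=\Delta I+D\,Q_k^-J$, with the same $D$. Differentiating the trace of the product, we obtain

$$\Delta'=-\frac12\sum_kw_k(M_k)_{12}=-\frac D2\sum_kw_k\lambda_k^\top C\lambda_k=-\frac D2\sum_{i=1}^3\frac{a_iS_{ii}}{a_i-\nu}.\tag{B.9}$$

*Step 3: excluding the gap.* Suppose $b_1<b_1'$. Then $1-\Delta^2$ changes sign at the four distinct points $b_0,b_1,b_1',b_N$. By (B.7) and (B.8), each of them is an eigenvalue of $A$ or the single possible zero of the numerator in (B.7). Since $\Delta(a_i)=\epsilon$, at most one of the four has $\Delta=-\epsilon$. If $\epsilon=1$, the points $b_1$ and $b_1'$ contradict this.

If $\epsilon=-1$, the exceptional point is $b_0$. Hence

$$a_1=b_1=\nu_1<a_2=b_1'=\nu_2<0,\qquad a_3=b_N.$$

By Rolle's theorem, $\Delta'(\gamma)=0$ for some $\gamma\in(a_1,a_2)$. The logarithmic derivative of (B.2) gives $\sum_j(\gamma-\nu_j)^{-1}=0$. The terms with $j\ge3$ are negative, so

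$$\gamma-a_1<a_2-\gamma.$$

At $\gamma$ we have $\det Q\ne0$ and $\Delta^2>1$, so $D\ne0$. Equations (B.9) and (B.5) give

$$\sum_i\frac{a_iS_{ii}}{a_i-\gamma}=0,\qquad\sum_ia_iS_{ii}=0.$$

Eliminating $S_{33}$ yields

$$\frac{S_{11}}{S_{22}}=\frac{|a_2|}{|a_1|}\cdot\frac{a_3-a_2}{a_3-a_1}\cdot\frac{\gamma-a_1}{a_2-\gamma}<1.$$

This contradicts (B.6). ∎

### B.3 The lower bound

Let $\Lambda$ be the right side of (2). Suppose that a schedule with $S\succ0$ has $\operatorname{cond}(P)\le\kappa$ and $L<\Lambda$. If $\kappa<2$, replace it by a shortest cycle as in Section B.2. Write $y_j=\nu_j/|\nu_1|$.

When $\epsilon=1$, we have $\nu_1<0<\nu_2$. Lemma 1 and the constraint give

$$s_2y_2+s_3y_3\le s_1\le(\kappa-1)s_2+\kappa s_3.$$

Since $s_1\ge s_2$, the ratio $\rho=s_3/s_2$ lies in $[r,1]$, where $r=\max\{0,(2-\kappa)/\kappa\}$. The inequality $y_2+\rho y_3\le\kappa-1+\kappa\rho$ is affine in $\rho$, so it also holds at an endpoint of this interval. With $\bar y=\kappa-\frac12$, we conclude that

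$$\text{(a) }\ y_2+y_3\le2\bar y\qquad\text{or}\qquad\text{(b) }\ y_2+ry_3\le\max\{1,\kappa-1\}.$$

**Case 1: $\kappa\ge2$.** Here $L<\Lambda\le\pi$, so $\epsilon=1$. Evaluate (B.2) at $b_1\in[0,\nu_2)$. The factors with $j\ge4$ lie in $(0,1]$. For $x=b_1/|\nu_1|$, we get

$$1\le\sin^2\frac L2\cdot\phi(x),\qquad\phi(x)=(1+x)\Big(1-\frac x{y_2}\Big)\Big(1-\frac x{y_3}\Big).$$

We claim that

$$\phi(x)\le\max_\xi\,(1+\xi)\Big(1-\frac\xi{\kappa-1}\Big)=\frac{\kappa^2}{4(\kappa-1)}.$$

Under (b), this follows from $y_2\le\kappa-1$. Under (a), the arithmetic–geometric mean (AM–GM) inequality gives $\phi(x)\le(1+x)(1-x/\bar y)^2$. On $[0,\bar y]$, the right side is largest at $\xi=\max\{0,(\bar y-2)/3\}\le\bar y/3$. At that point,

$$\Big(1-\frac\xi{\bar y}\Big)^2\le1-\frac{5\xi}{3\bar y}\le1-\frac\xi{\kappa-1},$$

which proves the claim. Hence $\sin^2(L/2)\ge4(\kappa-1)/\kappa^2=\sin^2(\Lambda/2)$, contradicting $L<\Lambda$.

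In the remaining cases, $\kappa<2$ and $\pi<\Lambda\le3\pi/2$. The triple-angle formula gives

$$z:=\cos^2\frac\Lambda2=\frac{27}4\sigma^2(1-\sigma)\in\big(0,\tfrac12\big],\qquad1-z=H(c):=\frac{1+3c-4c^3}2.$$

**Case 2: $\kappa<2$ and $\epsilon=-1$.** Here $L>\pi$, and Lemma 2 gives $\nu_1=\nu_2<0<\nu_3$. By Lemma 1 and (B.3), $y_3\le Y:=(1-\sigma)/\sigma$.

Evaluate (B.2) at $b_2\in(0,\nu_3)$, where the factors with $j\ge4$ again lie in $(0,1]$. For $x=b_2/|\nu_1|$, AM–GM gives

$$\frac1{\cos^2(L/2)}\le(1+x)^2\Big(1-\frac xY\Big)\le\frac{4(1+Y)^3}{27Y}=\frac1z.$$

Since $\cos^2(L/2)$ increases on $[\pi,2\pi]$, this contradicts $L<\Lambda$.

**Case 3: $\kappa<2$ and $\epsilon=1$.** For $x\in[0,1]$, the factors of (B.2) with $j\ge4$ are at least one at $\nu=x\nu_1$. Therefore

$$\frac{1-\Delta(x\nu_1)}2\ge\sin^2\frac L2\cdot\psi(x),\qquad\psi(x)=(1-x)\Big(1+\frac x{y_2}\Big)\Big(1+\frac x{y_3}\Big).\tag{B.10}$$

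We claim that $\psi(x)\ge1/(1-z)$ for some $x\in[0,1]$.

Under (a), we have $\psi(x)\ge(1-x)(1+x/\bar y)^2$. At $x=(2-\bar y)/3$,

$$\frac1{\psi(x)}\le\frac{27\bar y^2}{4(1+\bar y)^3}=H\Big(\frac{2\kappa-2}{2\kappa+1}\Big)\le H(c)=1-z,$$

because $H$ increases on $[0,1/2]$.

Under (b), put $q=\sqrt r$, so that $y_2+q^2y_3\le1$. Then $1/y_2+1/y_3\ge(1+q)^2$ and $1/(y_2y_3)\ge4q^2$. At $x=q/(1+q)$,

$$\psi(x)\ge1+\frac{q^2}{1+q}+\frac{4q^4}{(1+q)^3}\ge1+\frac{4q^3}{(1+q)^2}.$$

Since $\sigma=q^2/(2+q^2)$, we have $2z=27q^4/(2+q^2)^3$. By AM–GM,

$$(2+q^2)^3\ge(1+2q)^3\ge\tfrac{27}4\,q(1+q)^2.$$

Hence $\psi(x)\ge1+2z\ge1/(1-z)$, using $z\le1/2$. This proves the claim.

If $L\le\pi$, then $\Delta$ decreases on $[\nu_1,0]$ by (B.1). The left side of (B.10) is then at most $\sin^2(L/2)$, which forces $\psi\le1$ and contradicts the claim.

If $L>\pi$, Lemma 2 gives $\Delta\ge-1$ on $[b_0,b_2]$, so the left side of (B.10) is at most one. The claim yields $\sin^2(L/2)\le1-z=\sin^2(\Lambda/2)$. Since $\sin^2(L/2)$ decreases on $[\pi,2\pi]$, we get $L\ge\Lambda$, a contradiction. ∎
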